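# Zooming Quantizers That Attain the Entropy of Each Switching Signal under Average Dwell Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many bits are needed to stabilize a continuous-time switched linear system when only the "zoom" parameter of its output quantizer can be adjusted. We assume a known, disturbance-free plant with observable modes, a causally observed switching signal with an average dwell time, and a known convex dead zone from an algebraic class that includes polytopes and ellipsoids. The controller asks only whether the output lies in the dead zone. For any decay rate below the optimum for exact state feedback, it needs at most $H_\sigma(t)+O(t^{2/3})$ such bits by time $t$, where $H_\sigma(t)$ is the entropy accumulated along the switching signal that actually occurs. The leading term cannot be improved, even by an encoder that knows the state and all future switches. Our bits are unevenly spaced. We show that causal encoders with evenly spaced bits lose, in the worst case, a factor equal to the state dimension.

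## I. INTRODUCTION

This paper concerns the information cost of zooming. A zooming quantizer [1], [2] has a fixed shape, is centered at the origin, and is adjusted through one scalar. Wakaiki and Yamamoto [3] stabilized switched linear systems with such a quantizer, provided that it is fine enough, the average dwell time is long enough, and the quantized output is transmitted continuously. In contrast, the encoders that reach the minimal data rate of a linear plant [4]–[6] move their cells and refine different directions at different speeds. The known rates for fixed-center schemes are regarded as conservative; see the recent discussion in [7].

For switched systems, sufficient data rates are given in [8], [9] when the mode must also be transmitted. When the mode is known, Berger and Jungers [10], [11] identified the minimal rate for the *worst* switching signal. Vicinansa and Liberzon [12] approached the entropy of a *given* signal with a causal state estimator, assuming Lyapunov regularity. These optimal encoders measure the full state, and their cells are designed for the purpose.

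Here we ask how many bits are lost if, as in [3], the encoder sees only the output and can only zoom. The answer is that only a sublinear number are lost. We assume observable modes, an average dwell time, and a convex dead zone satisfying an algebraic condition. One causal controller then attains the entropy of every admissible switching signal, regular or not, at every decay rate below the optimum for exact state feedback. It uses nothing but the dead zone of the quantizer. To our knowledge, this is new even for a single mode. We also show that the pace of the bits must be allowed to vary: at a constant pace, causal encoders can need $n$ times the entropy, where $n$ is the state dimension.

The difficulty is that a dead zone reports the size of the output but not its direction, so the states consistent with the data need not lie close together. We steer one consistent candidate toward the origin. Each failure of the candidate yields an approximate polynomial equation for the initial state, and a volume argument shows that failures are rare. A second volume argument counts the bits. The first argument is adapted from learning theory [13], [14], and control by consistent candidates appears in [15]. The second uses the alphabetic codes of Gilbert and Moore [16].

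Section II describes the closed loop and states the results. Section III proves the main result, Theorem 1, and Section IV proves the two complementary theorems. Section V revisits the example of [3], and Section VI concludes.

*Notation:* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, $\mathscr B$ for the closed unit ball of $\mathbb R^n$, and $\operatorname{vol}$ for Lebesgue measure. The letter $c$ denotes positive constants that may change from line to line. They never depend on time, the switching signal, or the initial state.

## II. OUTPUT FEEDBACK STABILIZATION BY ZOOMING ALONE

### A. Switched linear systems

The plant is
$$\dot x=A_\sigma x+B_\sigma u,\qquad y=C_\sigma x, \tag{1}$$
with $x(t)\in\mathbb R^n$ and $y(t)\in\mathbb R^{\mathsf p}$. The switching signal $\sigma$ takes values in a finite set $\mathcal P$ and is right-continuous and piecewise constant. Let $N_\sigma(t,s)$ count its switches in $(s,t]$. Let $\Phi(t,s)$ be the transition matrix of $\dot x=A_\sigma x$, and put $\Gamma:=\max_p\|A_p\|$.

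**Assumption 1.** Every pair $(C_p,A_p)$ is observable. For given $\tau_a>0$ and $N_0\ge1$, the signal $\sigma$ belongs to the class $\mathcal S$ defined by
$$N_\sigma(t,s)\le N_0+\frac{t-s}{\tau_a}\qquad(t>s\ge0).$$

Our benchmark is control with exact knowledge of the state. Call $\lambda'>0$ *attainable* if there are $c_U\ge1$ and locally integrable inputs $U(\cdot\,;\xi,\sigma)$, depending causally on $\sigma\in\mathcal S$, such that the solution starting at $\xi$ satisfies
$$|x(t)|\le c_Ue^{-\lambda't}|\xi|\qquad(t\ge0). \tag{2}$$
We may take $U(\cdot\,;0,\sigma)=0$. For example, $U$ can be generated by a feedback $u=K_\sigma x$ that is uniformly exponentially stabilizing on $\mathcal S$.

Let $\lambda^*$ be the supremum of the attainable rates. We assume that some rate is attainable and fix
$$0<\lambda<\lambda^*.$$

### B. Quantizer

As in [2], [3], a fixed quantizer $q$ is used in the form $q_\mu(y)=\mu q(y/\mu)$, where $\mu>0$ is the zoom parameter. We impose no condition on its range or resolution.

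**Assumption 2.** There is a compact convex set $\mathscr D$ with $0$ in its interior such that
$$\operatorname{int}\mathscr D\subset\{y:q(y)=0\}\subset\mathscr D.$$
Moreover, some polynomial $P$ with $P(0)=1$ vanishes on the boundary of $\mathscr D$.

For a polytope $\{y:a_j^\top y\le1\text{ for all }j\}$, take $P(y)=\prod_j(1-a_j^\top y)$. Thus intervals, boxes, and bounded nearest-neighbor cells are covered. So are ellipsoids.

A *reading* is one bit: "in" if $q_\mu(y(t))=0$, and "out" otherwise. In terms of the gauge $g(y):=\min\{r\ge0:y\in r\mathscr D\}$,
$$\text{in}\ \Rightarrow\ g(y(t))\le\mu,\qquad\text{out}\ \Rightarrow\ g(y(t))\ge\mu. \tag{3}$$
The gauge is positively homogeneous, positive away from $0$, and Lipschitz. Fix $G>0$ such that
$$|g(C_pv)-g(C_pv')|\le G|v-v'|\qquad(p\in\mathcal P).$$

### C. Controllers and entropy

A *coding scheme* sends one bit at each of the times $t_1<t_2<\cdots$, finitely many of which lie in any bounded interval. Each bit may be any function of $x(0)$ and $\sigma$. The time $t_j$ is determined by $\sigma$ and the first $j-1$ bits, so timing carries no additional information about the state. The input $u(t)$ is determined by $\sigma$ and the bits sent on $[0,t]$. We denote the number of these bits by $\mathcal N(t)$.

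The scheme is *causal* if its behavior on $[0,t]$ depends on $\sigma$ only through $\sigma|_{[0,t]}$. A *zooming scheme* is a causal scheme in which every bit is a reading, with $\mu$ determined by the past of $\sigma$ and the earlier bits. Between readings $\mu$ is held constant, so $\mathcal N(t)$ also bounds the number of zoom adjustments.

Define
$$\mathscr K_\sigma(t):=\{v:|\Phi(s,0)v|\le e^{-\lambda s}\text{ for }0\le s\le t\},$$
$$H_\sigma(t):=\log_2\frac{\operatorname{vol}\mathscr B}{\operatorname{vol}\mathscr K_\sigma(t)},\qquad h(\sigma):=\limsup_{t\to\infty}\frac{H_\sigma(t)}t.$$
This is the volume form [17] of the estimation entropy [12], [18] along $\sigma$. For a single mode with eigenvalues $\lambda_1,\dots,\lambda_n$, it is the familiar rate $\sum_i\max\{0,\operatorname{Re}\lambda_i+\lambda\}/\ln2$.

Since $e^{-(\Gamma+\lambda)r}\mathscr K_\sigma(t)\subset\mathscr K_\sigma(t+r)\subset\mathscr K_\sigma(t)\subset\mathscr B$ for $r\ge0$, we have
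$$0\le H_\sigma(t)\le H_\sigma(t+r)\le H_\sigma(t)+\frac{n(\Gamma+\lambda)}{\ln2}\,r. \tag{4}$$

### D. Main results

Write $X:=\max\{1,|x(0)|\}$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\lambda<\lambda^*$.*

*(a) There is a zooming scheme with the following properties for all $\sigma\in\mathcal S$, $x(0)\in\mathbb R^n$, and $t\ge0$.*

*Convergence to the origin:* $\ |x(t)|\le cX^{1+\Gamma+\lambda}e^{-\lambda t}$.

*Number of readings:* $\ \mathcal N(t)\le H_\sigma(t)+c\,(1+t^{2/3}+\ln X)$.

*Lyapunov stability:* $\ \sup_{t\ge0}e^{\lambda t}|x(t)|\to0$ *as* $x(0)\to0$, *uniformly in* $\sigma$.

*(b) For every $\varepsilon>0$, there are $\delta>0$ and a zooming scheme that reads only at multiples of $\delta$, has the same convergence and stability properties, and satisfies*
$$\mathcal N(t)\le H_\sigma(t)+\varepsilon t+c\,(1+\ln X).$$
*Here the constants may depend on $\varepsilon$.*

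In (a) the spacing of consecutive readings is not bounded away from zero. Part (b) removes this feature at an arbitrarily small cost in rate.

The next theorem is a pathwise form of the standard volume lower bound [4]–[6].

**Theorem 2.** *Fix $\sigma$ and any coding scheme, causal or not. For almost every $x(0)$ for which $\sup_te^{\lambda t}|x(t)|<\infty$, we have $\mathcal N(t)\ge H_\sigma(t)-3\log_2t$ for all large $t$.*

Hence the scheme of Theorem 1(a) satisfies
$$\mathcal N(t)=H_\sigma(t)+O(t^{2/3})$$
for every $\sigma\in\mathcal S$ and almost every initial state.

Finally, say that a scheme has *constant rate* $R$ if $t_j=j/R$. Say that it *serves* $\sigma$ if $e^{\lambda t}|x(t)|$ is bounded over $t\ge0$ and $x(0)\in\mathscr B$. The bound may depend on $\sigma$.

**Theorem 3.** *Let $R>0$.*

*(a) If $0<\lambda<\lambda^*$, some causal coding scheme of constant rate $R$, whose encoder has access to the state, serves every $\sigma\in\mathcal S$ with $h(\sigma)<R/n$.*

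*(b) For all $n$, $\lambda$, $\tau_a$, $N_0$, and $h>R/n$, there is a plant with $B_p=C_p=I$ for which every causal coding scheme of constant rate $R$ fails to serve some $\sigma\in\mathcal S$ with $h(\sigma)=h$.*

## III. THE PROOF OF THEOREM 1

We begin with three lemmas. The first bounds the state by finitely many values of the gauge. Like the zooming-out argument of [3], it uses a switch-free interval supplied by the average dwell time.

Put $\ell:=n(\lfloor N_0\rfloor+2)$. Choose $\tau>0$ with $\Gamma\tau<\pi$ and $W:=\ell\tau\le\tau_a$.

**Lemma 1.** *There is $c_0>0$ with the following property. If $\sigma\in\mathcal S$ and $u=0$ on $[s,s+W)$, then for every solution of (1) there is $i\in\{0,\dots,\ell-1\}$ such that $\sigma$ is constant on $[s+i\tau,s+(i+1)\tau]$ and*
$$|x(s+W)|\le c_0\,g(y(s+i\tau)).$$

*Proof.* At most $\lfloor N_0\rfloor+1$ switches lie in $(s,s+W]$. Hence one of the $\lfloor N_0\rfloor+2$ intervals $(s+jn\tau,s+(j+1)n\tau]$ contains none. Let $p$ be its mode and $v$ the state at its left endpoint.

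Sampling with period $\tau$ preserves observability if no two eigenvalues differ by a nonzero integer multiple of $2\pi\sqrt{-1}/\tau$ [19]. This condition holds because $\Gamma\tau<\pi$. Therefore
$$|v|\le c\max_{0\le i<n}g(C_pe^{i\tau A_p}v).$$
Since $|x(s+W)|\le e^{\Gamma W}|v|$ and $\mathcal P$ is finite, the claim follows. ∎

The second lemma measures a scalar so that each test, apart from a fixed overhead, pays for halving a volume. It is the construction of [16], modified to tolerate small errors and interruption.

**Lemma 2.** *Let $S\subset\mathbb R^n$ be compact with positive volume, let $a>0$ and $J\in\mathbb N$, and let $\varphi:S\to[0,Ja]$ be continuous. For an unknown $\theta^*\in S$, suppose that a test with threshold $\mu$ returns "in" only if $\varphi(\theta^*)\le\mu+a$, and "out" only if $\varphi(\theta^*)\ge\mu-a$.*

*There is a search that uses fewer than $\log_2(4J)$ tests, all with positive thresholds, and maintains a compact set $S'\subset S$ such that:*

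1. *$S'$ always contains every $\theta\in S$ with $|\varphi(\theta)-\varphi(\theta^*)|\le a$;*
2. *after $r$ tests, $\operatorname{vol}S'\le2^{6-r}\operatorname{vol}S$;*
3. *on termination, there is a number $\zeta$ with $|\varphi-\zeta|\le3a$ on $S'$.*

*Proof.* For $j=1,\dots,J$, put
$$E_j:=\{\theta\in S:(j-3)a\le\varphi(\theta)\le(j+2)a\},\qquad w_j:=\frac{\operatorname{vol}E_j}{2\sum_i\operatorname{vol}E_i}+\frac1{2J}.$$
Each point of $S$ lies in at least one and at most six of these sets. Hence $\sum_jw_j=1$ and $\operatorname{vol}E_j\le12w_j\operatorname{vol}S$. Let $z_j:=w_1+\dots+w_{j-1}+w_j/2$.

The search keeps a half-open interval $I$, initially $[0,1)$. The indices with $z_j\in I$ are called *active*. They form a nonempty range $j_-,\dots,j_+$, and we let $S'$ be the union of the corresponding sets $E_j$.

While $j_-<j_+$, bisect $I$. If only one half contains points $z_j$, keep that half without a test. Otherwise, let $j$ be the largest active index in the left half and test $\mu=ja$. Keep the left half after "in" and the right half after "out".

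These steps preserve the inequalities
$$(j_--2)a\le\varphi(\theta^*)\le(j_++1)a,$$
which give property 1. Property 3 holds with $\zeta=j_-a$.

Just before the $k$th bisection, at least two indices are active and $I$ has length $2^{1-k}$. Thus
$$\frac1J\le\sum_{j=j_-}^{j_+}w_j\le2(z_{j_+}-z_{j_-})<2^{2-k}.$$
It follows that $k<\log_2(4J)$ and $\operatorname{vol}S'\le48\cdot2^{-k}\operatorname{vol}S$. Each bisection uses at most one test, so the remaining claims follow. ∎

The third lemma will bound the number of failed candidates. It is a version of the counting arguments in [13], [14]. Let $d:=\deg P$ and $D:=\binom{n+d}{d}$.

**Lemma 3.** *Let $0<\kappa\le4^{-D-2}$ and $L\ge1$. Let $f_1,\dots,f_N$ be polynomials of degree at most $d$, bounded in modulus by $L$ on a closed ball of positive radius in $\mathbb R^n$. Suppose that points $\theta_1,\dots,\theta_N$ of this ball satisfy*
$$|f_j(\theta_j)|\ge\tfrac12,\qquad|f_i(\theta_j)|\le\kappa\quad(i<j).$$
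*Then $N\le2D\bigl(1+\ln L/\ln(1/\kappa)\bigr)$.*

*Proof.* Give the $D$-dimensional space of polynomials of degree at most $d$ the supremum norm on the ball. Let $Z_0$ be the unit ball of the dual space, and define the symmetric convex sets
$$Z_j:=\{\psi\in Z_0:|\psi(f_i)|\le\kappa\text{ for }i\le j\}.$$
The functional $e_j$ of evaluation at $\theta_j$ belongs to $Z_{j-1}$. Hence $\frac12(Z_j+se_j)\subset Z_{j-1}$ for $|s|\le1$.

Evaluating at $f_j$ shows that two of these sets are disjoint when their parameters $s$ differ by more than $4\kappa$. We can choose at least $1/(4\kappa)$ such parameters, so
$$\operatorname{vol}Z_j\le2^{D+2}\kappa\operatorname{vol}Z_{j-1}\le\sqrt\kappa\,\operatorname{vol}Z_{j-1}.$$
On the other hand, $Z_N\supset(\kappa/L)Z_0$. Therefore $(\kappa/L)^D\le\kappa^{N/2}$, which is the claim. ∎

### A. The proof for convergence to the origin

We treat both parts of the theorem together. Set $\nu=1/2$ for (a) and $\nu=0$ for (b).

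#### 1) The "zooming-out" stage

Set $u=0$. For $j=0,1,\dots$, take readings at the times $jW+i\tau$, $0\le i<\ell$, with $\mu=e^{(\Gamma+1)jW}$. Stop at the first $j$ for which all $\ell$ readings are "in", and define
$$s_1:=(j+1)W,\qquad\rho_1:=2c_0e^{(\Gamma+1)jW},\qquad\theta^*:=x(s_1).$$
In the $j$th window, $g(y)\le Ge^{\Gamma(j+1)W}|x(0)|$. By (3), the stage ends no later than the first $j$ with $e^{jW}>Ge^{\Gamma W}|x(0)|$. Together with Lemma 1, this gives
$$|\theta^*|\le\rho_1/2,\qquad e^{s_1}\le cX,\qquad2c_0\le\rho_1\le cX^{\Gamma+1}. \tag{5}$$

#### 2) The "zooming-in" stage

For $t\ge s_1$, let $x(t;\theta)$ be the solution that starts from $\theta$ at time $s_1$ and is driven by the input actually applied. The controller knows this affine function of $\theta$ at time $t$, and
$$x(t;\theta)=x(t)+\Phi(t,s_1)(\theta-\theta^*). \tag{6}$$

There are $\beta>0$ and $c_P\ge1$ such that
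$$g(y)\le\beta\ \Rightarrow\ |P(y)|\ge\tfrac12, \tag{7}$$
$$|g(y)-1|\le\tfrac12\ \Rightarrow\ |P(y)|\le c_P|g(y)-1|. \tag{8}$$
Indeed, (7) follows from $P(0)=1$. For (8), note that $P(y/g(y))=0$ and that $P$ is Lipschitz on $2\mathscr D$.

Fix an attainable rate $\lambda'>\lambda$, with $U$ and $c_U$ as in (2). Choose a multiple $T>W$ of $\tau$ such that
$$2c_0Gc_U\,e^{(\Gamma+\lambda')W+2}\,e^{-(\lambda'-\lambda)T}\le\beta. \tag{9}$$
For part (b), require also that $T\ge(6\ell+3n)/\varepsilon$. For $k\ge1$, define
$$T_k:=T\lceil k^\nu\rceil,\qquad s_{k+1}:=s_k+T_k,\qquad\alpha_k:=e^{-\lambda T_k-2},$$
$$\Lambda_k:=c_Ue^{\Gamma W}+2e^{\Gamma T_k},\qquad\kappa_k:=e^{-\chi k^{2\nu}},\qquad\eta_k:=\frac{\alpha_k\kappa_k}{6c_0c_P}.$$
The constant $\chi\ge(D+2)\ln4$ will be fixed below.

At time $s_k$ the controller holds a compact set $S_k$ with $\theta^*$ in its interior, and a number $\rho_k$ such that $|x(s_k;\theta)|\le\rho_k$ on $S_k$. Initially $S_1:=\rho_1\mathscr B$. The $k$th period has three steps.

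*Control.* Select a point $\theta_k\in S_k$ of least norm, breaking ties lexicographically. Apply
$$u(t)=U\bigl(t-s_k;\,x(s_k;\theta_k),\,\sigma(s_k+\cdot)\bigr)\qquad(s_k\le t<s_{k+1}-W),$$
and set $u=0$ for the rest of the period. This is legitimate because $\mathcal S$ is shift-invariant. By (2) and (6),
$$|x(t;\theta)|\le\Lambda_k\rho_k\qquad(\theta\in S_k,\ s_k\le t\le s_{k+1}). \tag{10}$$
By (2) and (9), the candidate satisfies
$$g\bigl(C_{\sigma(t)}x(t;\theta_k)\bigr)\le\frac{\beta\alpha_k\rho_k}{2c_0}\qquad(s_{k+1}-W\le t\le s_{k+1}). \tag{11}$$

*Measurement.* At each time $t_{k,i}:=s_{k+1}-W+i\tau$, $0\le i<\ell$, start the search of Lemma 2 on the current set, with
$$\varphi_{k,i}(\theta):=g\bigl(C_{\sigma(t_{k,i})}x(t_{k,i};\theta)\bigr),\qquad a_k:=\eta_k\rho_k,\qquad J_k:=\lceil G\Lambda_k/\eta_k\rceil.$$
By (10), the values of $\varphi_{k,i}$ on $S_k$ lie in $[0,J_ka_k]$. The tests are readings taken at $t_{k,i},t_{k,i}+\delta_k,\dots$. Here $\tau/\delta_k$ is the smallest positive integer for which
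$$\delta_k\log_2(4J_k)\le\tau,\qquad G\Gamma\Lambda_k\,\delta_k\log_2(4J_k)\le\eta_k.$$
If a switch occurs after $t_{k,i}$, no further test of this search is made. Whether or not the search terminates, its set $S'$ becomes the current set.

The first condition on $\delta_k$ keeps the searches from overlapping. Since $u=0$, (10) gives $|\dot x|\le\Gamma\Lambda_k\rho_k$. The second condition therefore gives $|g(y(t))-\varphi_{k,i}(\theta^*)|\le a_k$ at every test. By (3), the hypothesis of Lemma 2 holds. Property 1 keeps $\theta^*$ in the interior of the current set, which thus has positive volume.

*Update.* Let $S_{k+1}\subset S_k$ be the set left after the $\ell$ searches, and put
$$\rho_{k+1}:=\max\Bigl\{\alpha_k\rho_k,\ \max_{\theta\in S_{k+1}}|x(s_{k+1};\theta)|\Bigr\}.$$
Then $\alpha_k\rho_k\le\rho_{k+1}\le\Lambda_k\rho_k$, and in particular
$$\rho_k\ge\rho_1e^{-\lambda(s_k-s_1)-2(k-1)}. \tag{12}$$

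This defines a zooming scheme. If $\nu=0$, then $\delta_k=\delta$ is independent of $k$, and all readings of both stages occur at multiples of $\delta$.

#### 3) Counting the failures

Call the $k$th period a *failure* if $\rho_{k+1}>\alpha_k\rho_k$. In that case some $\theta\in S_{k+1}$ has $|x(s_{k+1};\theta)|>\alpha_k\rho_k$.

Apply Lemma 1 to $x(\cdot\,;\theta)$. It gives an index $i$ whose search was not interrupted and for which $\varphi_{k,i}(\theta)>\alpha_k\rho_k/c_0$. The number $\zeta$ produced by this search satisfies
$$\zeta\ge\frac{\alpha_k\rho_k}{c_0}-3\eta_k\rho_k\ge\frac{\alpha_k\rho_k}{2c_0}. \tag{13}$$
Associate with the failure the polynomial
$$f_k(\theta):=P\bigl(C_{\sigma(t_{k,i})}x(t_{k,i};\theta)/\zeta\bigr),$$
whose degree is at most $d$.

By (11) and (13), $\varphi_{k,i}(\theta_k)/\zeta\le\beta$. On $S_{k+1}$, property 3 and (13) give $|\varphi_{k,i}/\zeta-1|\le\kappa_k/c_P\le1/2$. Hence (7) and (8) yield
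$$|f_k(\theta_k)|\ge\tfrac12,\qquad|f_k(\theta_j)|\le\kappa_k\quad(j>k). \tag{14}$$

For $\theta\in S_1$, (6), (10), and (13) show that
$$\frac{|x(t_{k,i};\theta)|}{\zeta}\le\frac{2c_0}{\alpha_k}\Bigl(\Lambda_k+2e^{\Gamma(s_{k+1}-s_1)}\frac{\rho_1}{\rho_k}\Bigr).$$
Now use (12) and $s_{k+1}-s_1\le2Tk^{1+\nu}$. We obtain a constant $b>0$, *independent of $\chi$* as well as of $k$, $\sigma$, and $x(0)$, such that
$$\max_{S_1}|f_k|\le e^{bk^{1+\nu}},\qquad\ln(\Lambda_k/\alpha_k)\le bk^\nu. \tag{15}$$
The second bound holds for all $k$. We fix
$$\chi:=\max\{(D+2)\ln4,\ 16Db^2\}.$$

Consider the failures with $2^r\le k<2^{r+1}$. By (14), (15), and Lemma 3 with $\kappa=\kappa_{2^r}$, their number is at most
$$2D\Bigl(1+\frac b\chi\,2^{(r+1)(1+\nu)-2\nu r}\Bigr).$$
Each has $\ln(\Lambda_k/\alpha_k)\le b2^{(r+1)\nu}$. As $\nu\le1/2$, the sum of these logarithms is at most
$$2Db\,2^{(r+1)/2}+\frac{8Db^2}\chi\,2^r.$$
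Summing over $r$ with $2^r\le k$, we find
$$\sum_{\text{failures }j<k}\ln(\Lambda_j/\alpha_j)\le k+c\sqrt k.$$
In every other period $\rho_{j+1}=\alpha_j\rho_j$. Consequently
$$\rho_k\le\rho_1\exp\bigl(-\lambda(s_k-s_1)-k+2+c\sqrt k\bigr).$$
By (15), $e^{\lambda T_k}\Lambda_k\le e^{b\sqrt k}$. Thus (5) and (10) give
$$e^{\lambda t}|x(t)|\le cX^{1+\Gamma+\lambda}e^{-k/2}\qquad(s_k\le t\le s_{k+1}). \tag{16}$$
For $t\le s_1$, we have $e^{\lambda t}|x(t)|\le e^{(\Gamma+\lambda)s_1}|x(0)|\le cX^{1+\Gamma+\lambda}$. This proves convergence. ∎

**Remark 1.** The proof never requires $S_k$ to have small diameter. This matters because, for a symmetric dead zone and $u=0$, no reading distinguishes $x$ from $-x$. Note also that a switch triggers no zoom adjustment, in contrast to [3].

### B. The proof for the number of readings

Put
$$c_1:=\min\Bigl\{c_0,\frac{e^{-\lambda W}}{3Gc_P}\Bigr\},\qquad r_k:=c_1\kappa_ke^{-2k}.$$
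The sequence $r_k$ is decreasing. We claim that
$$\theta^*+r_k\Phi(s_1,0)\mathscr K_\sigma(s_k)\subset S_k. \tag{17}$$

Let $\theta=\theta^*+r_k\Phi(s_1,0)v$ with $v\in\mathscr K_\sigma(s_k)$. Then $|\theta-\theta^*|\le c_0\le\rho_1/2$, so $\theta\in S_1$. For $j<k$, (5) and (12) give
$$a_j=\frac{\kappa_j\alpha_j\rho_j}{6c_0c_P}\ge\frac{\kappa_je^{-2j}}{3c_P}\,e^{-\lambda s_{j+1}}.$$
Since $s_{j+1}-W\le t_{j,i}\le s_k$, it follows from (6) that
$$|\varphi_{j,i}(\theta)-\varphi_{j,i}(\theta^*)|\le Gr_ke^{-\lambda t_{j,i}}\le a_j.$$
By property 1 of Lemma 2, no search before $s_k$ removes $\theta$. This proves (17).

Let $m_k$ be the number of readings in $[s_1,s_k)$. Property 2 applies to interrupted searches as well as completed ones. Multiplying its inequalities gives
$$\operatorname{vol}S_k\le2^{6\ell(k-1)-m_k}\rho_1^n\operatorname{vol}\mathscr B.$$
On the other hand, (17) and $\det\Phi(s_1,0)\ge e^{-n\Gamma s_1}$ give
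$$\operatorname{vol}S_k\ge(r_ke^{-\Gamma s_1})^n\,2^{-H_\sigma(s_k)}\operatorname{vol}\mathscr B.$$
Comparing the two bounds and using (5), we obtain
$$m_k\le H_\sigma(s_k)+(6\ell+3n)k+2n\chi k^{2\nu}+c(1+\ln X).$$

The zooming-out stage uses $s_1/\tau\le c(1+\ln X)$ readings, which settles the case $t<s_1$. For $s_{k-1}\le t<s_k$ with $k\ge2$, (4) gives
$$\mathcal N(t)\le H_\sigma(t)+(6\ell+3n)k+ck^{2\nu}+c(1+\ln X).$$
If $\nu=1/2$, then $t\ge\frac23T(k-2)^{3/2}$, so $k\le2+ct^{2/3}$. This is the bound in (a). If $\nu=0$, then $k\le2+t/T$, and the choice of $T$ gives the bound in (b). ∎

### C. The proof for Lyapunov stability

Let $|x(0)|\le1$. By (5), $s_k\le\bar s_k$ for numbers $\bar s_k$ independent of $\sigma$ and $x(0)$. Given $\varepsilon'>0$, use (16) to choose $k$ such that $e^{\lambda t}|x(t)|<\varepsilon'$ for all $t\ge s_k$. Suppose now that
$$e^{(\Gamma+\lambda)\bar s_k}|x(0)|<\min\{r_k,\varepsilon'\}.$$
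Then $-x(0)/r_j\in\mathscr K_\sigma(s_j)$ for every $j\le k$. Since $\theta^*=\Phi(s_1,0)x(0)$, (17) shows that $0\in S_j$, and hence $\theta_j=0$.

By induction on $j$, we have $x(s_j;0)=0$ and $u=0$ on $[0,s_{j+1})$. For $t\le s_k$ it follows that
$$e^{\lambda t}|x(t)|\le e^{(\Gamma+\lambda)\bar s_k}|x(0)|<\varepsilon'.$$
This completes the proof of Theorem 1. ∎

## IV. THE PROOFS OF THEOREMS 2 AND 3

### A. The proof of Theorem 2

Fix positive integers $C$ and $k$. Let $E_{C,k}$ be the set of initial states for which
$$\sup_te^{\lambda t}|x(t)|\le C\qquad\text{and}\qquad\mathcal N(k)\le H_\sigma(k)-2\log_2k.$$
The bits already sent determine the next transmission time. Hence the possible records of all bits sent on $[0,k]$ form a prefix-free set. At most $2^{H_\sigma(k)}/k^2$ records can therefore arise from $E_{C,k}$.

Two points of $E_{C,k}$ with the same record receive the same input on $[0,k]$, so their difference lies in $2C\mathscr K_\sigma(k)$. Thus $E_{C,k}$ has outer measure at most $(2C)^nk^{-2}\operatorname{vol}\mathscr B$.

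By the Borel–Cantelli lemma, almost every initial state lies in only finitely many $E_{C,k}$, for each $C$. Inequality (4) and the monotonicity of $\mathcal N$ extend the resulting bound from integer times to all large $t$. ∎

### B. The proof of Theorem 3

*(a)* Send the binary digits of the $n$ coordinates of $x(0)\in[-1,1]^n$ in turn. At time $t$ the controller knows $x(0)$ to within $c2^{-Rt/n}$.

The set $\mathscr K_\sigma(t)$ lies in the intersection of $\mathscr B$ with a slab of half-width $e^{-\lambda t}/\|\Phi(t,0)\|$. Therefore
$$e^{\lambda t}\|\Phi(t,0)\|\le c\,2^{H_\sigma(t)}.$$
If $h(\sigma)<R/n$, the controller can thus compute an estimate $\xi(t)$ with $|x(t)-\xi(t)|\le C_\sigma e^{-\lambda t}$, where $C_\sigma$ depends on $\sigma$.

Take an attainable $\lambda'>\lambda$ and $T>0$ with $c_Ue^{-(\lambda'-\lambda)T}\le1/2$. On $[kT,(k+1)T)$, apply $U(t-kT;\xi(kT),\sigma(kT+\cdot))$. Then
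$$|x(kT+s)|\le c_Ue^{-\lambda's}|\xi(kT)|+e^{\Gamma T}C_\sigma e^{-\lambda kT}\qquad(0\le s\le T).$$
Hence $z_k:=e^{\lambda kT}|x(kT)|$ satisfies $z_{k+1}\le z_k/2+cC_\sigma$, and the scheme serves $\sigma$.

*(b)* Choose $\vartheta>0$ with $R(1+n\vartheta)<nh$, and put $\omega:=h(1+\vartheta)\ln2/\vartheta$. With $e_i$ the standard basis vectors, take
$$A_0=-\lambda I,\qquad A_i=-\lambda I+\omega e_ie_i^\top\quad(1\le i\le n).$$
For this plant, $H_\sigma(t)$ is $\omega/\ln2$ times the time spent outside mode $0$ up to $t$.

Fix a causal scheme of constant rate $R$. We construct $\sigma$ inductively. Suppose that it is defined on $[0,b_{j-1})$, where $b_0=0$. Take $L$ with
$$L\ge j(b_{j-1}+\tau_a),\qquad\vartheta L\ge\tau_a,$$
and put $b_j:=(1+\vartheta)L$. Consider the $n$ continuations that use mode $0$ on $[b_{j-1},L)$ and mode $i$ on $[L,b_j)$.

By causality, the bits sent before $L$ are the same for all continuations. Label each $x(0)\in\mathscr B$ by these bits together with the $n$ strings sent on $[L,b_j)$. There are at most $2^{RL+n(R\vartheta L+1)}$ labels.

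Suppose that $e^{\lambda b_j}|x(b_j)|\le j$ for all $x(0)\in\mathscr B$ and all $n$ continuations. The $i$th continuation then shows that two initial states with the same label differ by at most $2je^{-\omega\vartheta L}$ in coordinate $i$. Consequently
$$\operatorname{vol}\mathscr B\le(4j)^n\,2^{L[R(1+n\vartheta)-nh(1+\vartheta)]},$$
which is false for large $L$. We fix such an $L$ and a continuation for which $e^{\lambda b_j}|x(b_j)|>j$ for some $x(0)\in\mathscr B$.

By causality, later choices do not change these trajectories up to $b_j$. The resulting signal is therefore not served. Its switches are at least $\tau_a$ apart, so it belongs to $\mathcal S$.

The fraction of time spent outside mode $0$ is nonincreasing in mode $0$ and nondecreasing otherwise. At $b_j$ it lies between $\vartheta/(1+\vartheta)$ and $(\vartheta+1/j)/(1+\vartheta)$. Hence $h(\sigma)=h$. ∎

## V. EXAMPLE

The example of [3] has the two modes
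$$A_1=\begin{bmatrix}1&0\\0&-4\end{bmatrix},\quad B_1=\begin{bmatrix}1\\0\end{bmatrix},\quad C_1=\begin{bmatrix}1&1\end{bmatrix},$$
$$A_2=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad B_2=\begin{bmatrix}0\\1\end{bmatrix},\quad C_2=\begin{bmatrix}0&-1\end{bmatrix},$$
with gains $K_1=[-3\ \ 1]$ and $K_2=[0\ \ {-1}]$. The design there transmits continuously, uses a quantizer whose range is 200 times its error bound, and requires an average dwell time above about $7.90$.

For $F_p:=A_p+B_pK_p$ and $\Pi:=\begin{bmatrix}3&1\\1&2\end{bmatrix}$, direct calculation gives
$$F_1^\top\Pi+\Pi F_1=-\begin{bmatrix}12&3\\3&14\end{bmatrix}\le-2I,\qquad F_2^\top\Pi+\Pi F_2=-2I.$$
Thus $\lambda^*\ge2/(5+\sqrt5)>1/4$ for all $\tau_a$ and $N_0$. We take $\lambda=1/4$.

To bound the entropy, let $M_p$ be the positive semidefinite part of $(A_p+A_p^\top)/2+\lambda I$. Put
$$\Psi(t):=e^{\lambda t}\Phi(t,0),\qquad Y(t):=I+2\int_0^t\Psi^\top M_\sigma\Psi\,ds.$$
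Then $\Psi(s)^\top\Psi(s)\le Y(t)$ for $s\le t$, so $\mathscr K_\sigma(t)$ contains the ellipsoid $\{v:v^\top Y(t)v\le1\}$. Moreover,
$$\frac d{dt}\ln\det Y=2\operatorname{tr}(M_\sigma\Psi Y^{-1}\Psi^\top)\le2\operatorname{tr}M_\sigma.$$
Here $\operatorname{tr}M_1=5/4$ and $\operatorname{tr}M_2=1/2$. If $\tau_p(t)$ denotes the time spent in mode $p$ up to $t$, then
$$H_\sigma(t)\le\tfrac12\log_2\det Y(t)\le1.81\,\tau_1(t)+0.73\,\tau_2(t).$$

By Theorem 1, this plant can be stabilized at rate $1/4$ under any given positive average dwell time, through any quantizer whose dead zone is a bounded interval around $0$. Fewer than two one-bit readings per unit time suffice in the long run.

## VI. CONCLUDING REMARKS

For observable modes, an average dwell time, and a dead zone satisfying Assumption 2, restricting the encoder to zooming costs neither decay rate nor asymptotic data rate. The number of readings follows the entropy of the actual switching signal without knowledge of its future. Causal schemes of constant rate can lose a factor $n$.

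The result concerns information rather than computation. The controller stores sets and computes their volumes, and it is not the Luenberger-based controller of [3]. The proof also uses an exact model without disturbances. We have not determined whether the term $t^{2/3}$ is optimal, or whether the polynomial condition on the dead zone can be removed.
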